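\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\BS}{\mathcal{B}_S}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}

\title{Laplacian-Smooth Graph Bandits:\\ Optimal Single-User Regret and Its Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic linear bandits with $n$ users whose $d$-dimensional parameters have Laplacian energy at most $S^2$ on a known graph. Each user is served $N=T/n$ times on average. Yang, Dong and Toni stated a single-user regret bound $\tilde{\mathcal O}(\Psi d\sqrt N)$, where $\Psi$ is bounded below by a constant that does not depend on the graph. We determine the correct factor. On every graph, the minimax regret of user $i$ is $\min\{N,\Psi_i d\sqrt N\}$ up to universal constants, where $\Psi_i^2\in[1/n,1]$ is a diagonal entry of a resolvent of the Laplacian. One algorithm attains this for all users at once, at a per-round cost independent of $n$. We then show that single-user regret conflicts with network regret, the sum over users. For every graph we characterize which combinations of the $n$ single-user regrets and the network regret are attainable, up to factors polylogarithmic in $n$, $T$ and the number of arms. The least network regret under given single-user caps is the unconstrained rate plus the value of an explicit convex program. Already on a cycle, optimizing either objective costs a power of $n$ in the other.
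\end{abstract}

\section{Introduction}
A multi-armed bandit agent repeatedly picks an arm and sees the payoff of that arm only, so it must divide its effort between learning and earning. In the linear version, arms are vectors in $\R^d$ and mean payoffs are linear in an unknown parameter. With one user, the optimal regret after $T$ rounds is of order $d\sqrt T$ \cite{abbasi,book,elim}.

A recommender system serves many users, each with a separate parameter. If a graph indicates which users are alike, one user's feedback is informative about others \cite{gang}. There are then two ways to measure performance. The \emph{network regret} is the total loss of the system, and the \emph{single-user regret} is the loss of one individual. The main theorem of Yang, Dong and Toni \cite{yang} addresses both. It states that \textbf{GraphUCB} has single-user regret $\tilde{\mathcal O}(\Psi_{i,T}d\sqrt{T/n})$ and network regret $\tilde{\mathcal O}(d\sqrt{nT}\max_i\Psi_{i,T})$, for a data-dependent $\Psi_{i,T}\in(0,1)$.

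Three questions remain. How much can a given user gain from the graph? Can all users have that gain together? What do their guarantees cost the network? We answer them for every weighted graph.
\begin{itemize}
\item We replace $\Psi_{i,T}$ by an explicit factor $\Psi_i$, which can be as small as $n^{-1/2}$. The algorithm \textbf{GraphForest} gives every user expected regret at most $133\,\Psi_i d\sqrt{T/n}$, with no logarithmic factor (Theorem~\ref{thm:forest}).
\item We prove that this bound, capped at the trivial one, is optimal up to a constant for each user. The lower bound holds even for a policy that sacrifices all other users to that one (Theorem~\ref{thm:lowone}).
\item For any feasible list of single-user caps, the algorithm \textbf{GraphProbe} meets the caps and has the least network regret compatible with them, both up to logarithmic factors (Theorems~\ref{thm:probe} and~\ref{thm:lowall}).
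\item We compute this trade-off on the cycle, where it is polynomial in $n$ (Corollary~\ref{cor:cycle}).
\end{itemize}

\section{Related work}
Earlier results fall into two groups: $i)$ bounds on network regret that exploit similarity, and $ii)$ studies of how regret is shared among users.

In the first group, \textbf{Gob.Lin} \cite{gang} applies optimism to a Laplacian-regularized estimator, and \cite{horde} gives a Thompson sampling counterpart. The most recent bound we know for general graphs is due to Wu and Amini \cite{wu}. It is $\tilde{\mathcal O}(\tilde d\sqrt T)$ for an effective dimension $\tilde d$ of a joint user--arm kernel, and they note that $\tilde{\mathcal O}((\tilde dT)^{1/2})$ is available for finite arm sets. The papers \cite{sessa,personal} treat users who are all close to a common centre. Herbster et al.\ \cite{gaba} bound adversarial network regret by a resistance-based measure of how the comparator varies over the graph. In spectral bandits \cite{spectral} the vertices are arms, which is a different problem.

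In the second group, individual regret has been bounded for agents facing identical losses \cite{baron}, for sparse differences between parameters \cite{huang}, and for groups with overlapping arm sets \cite{blanchard}. The papers \cite{raghavan,baek} show that the burden of shared exploration can fall unevenly on groups. Lattimore \cite{pareto} determines a Pareto frontier of regrets, indexed by the arms of a single bandit.

Our tools have several sources. The link between random spanning forests and the Laplacian resolvent is classical \cite{chebotarev,avena}, and Pilavc\i\ et al.\ \cite{pilavci} use averages over the trees to smooth graph signals. Running one bandit per cluster was tested in \cite{gang}. Our exploration distribution is the log-determinant barrier of \cite{foster}, and we compare true and estimated gaps across epochs as in \cite{monster,falcon}. Robust importance-weighted estimates for linear bandits appear in \cite{rips}, and truncated means in \cite{heavy}. Fitting an estimate to many linear tests at once goes back to Nemirovski \cite{nemirovski}. The logarithm-free rate for one user is proved in \cite{elim}. We include a short proof of the anytime version we need and do not claim that rate as new.

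The closest work is \cite{yang}, whose protocol we keep. We know of no earlier matching single-user bounds on general graphs in this model, nor of a characterization of their cost in network regret.

\section{Setting}
There are $n$ users and a fixed set $\mathcal D$ of $m$ arms in the Euclidean unit ball of $\R^d$. We assume that $\mathcal D$ spans $\R^d$; otherwise pass to its span. The graph has known symmetric weights $W_{ij}\ge0$ and combinatorial Laplacian $L$, and need not be connected. A scalar or vector signal $F=(F_1,\dots,F_n)$ has energy
\[
\En(F)=\tr(F^\top LF)=\sum_{i<j}W_{ij}\|F_i-F_j\|^2 .
\]
The sum of squared differences in \cite[Eq.~1]{yang} has this form after reweighting the edges, so it is covered. For a known $S>0$, the unknown parameters belong to
\[
\BS=\{\Theta=(\theta_1,\dots,\theta_n):\ \|\theta_i\|\le1\text{ for all }i,\ \En(\Theta)\le S^2\}.
\]
Taking $S^2\ge4\sum_{i<j}W_{ij}$ removes the smoothness assumption.

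In round $t=1,\dots,T$, a user $i_t$ is drawn uniformly and independently of the past. The agent sees $i_t$, selects $x_t\in\mathcal D$ and observes $y_t=\langle x_t,\theta_{i_t}\rangle+\eta_t$. Given the past, $i_t$ and $x_t$, the noise has mean zero and variance at most $1$. This includes $1$-sub-Gaussian noise, and it bounds the conditional second moment of $y_t$ by $2$.

The gap of an arm is $g(\theta,x)=\max_{x'\in\mathcal D}\langle x'-x,\theta\rangle$, which is $2$-Lipschitz in $\theta$. The single-user and network regrets are
\[
R_{i,T}=\sum_{t\le T:\,i_t=i}g(\theta_i,x_t),\qquad R_T=\sum_{i=1}^nR_{i,T}.
\]
We put $N=T/n$ and allow $N<1$. Standard basis vectors are written $\be_i$.

\section{Laplacian-Based Estimator}
We estimate $\theta_i$ through an average $\sum_jp_j\theta_j$, where $p$ is a probability vector on the users. The error of this substitution is measured by
\[
\bias_i(p)=\sup\{|\langle p,f\rangle-f_i|:\ f\in\R^n,\ \En(f)\le S^2\},\qquad
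\dev_i(p,F)=\sum_jp_j\|F_j-F_i\|.
\]
The signal $f_j=\|F_j-F_i\|$ has $f_i=0$ and $\En(f)\le\En(F)$. Therefore
\begin{equation}\label{eq:dev}
\dev_i(p,F)\le\bias_i(p)\qquad\text{for all }F\in\BS.
\end{equation}
Good averages come from the resolvent. For $q>0$ and a noise level $\tau>0$, define
\begin{equation}\label{eq:psi}
K^q=q(qI+L)^{-1},\qquad \Psi_i(\tau)=\sqrt{K^{S^2/\tau^2}_{ii}},\qquad \omega_i(\tau)=\tau\Psi_i(\tau).
\end{equation}
In the next lemma, $\rho_j$ plays the role of the fraction of rounds in which user $j$ explores.

\begin{lemma}\label{lem:pot}
Fix a user $i$, $\tau>0$ and $\rho\in[0,1]^n$. Let
\[
c=\min\Big\{\En(f)/S^2+\sum_j\rho_jf_j^2/\tau^2:\ f\in\R^n,\ f_i=1\Big\}.
\]
\begin{enumerate}
\item[(a)] There is a minimizer $u\in[0,1]^n$. If $c>0$, then $p_j=\rho_ju_j/(c\tau^2)$ is a probability vector and $\bias_i(p)\le c^{-1/2}$.
\item[(b)] If $\rho\equiv1$, then $c=\omega_i(\tau)^{-2}$ and $p=K^{S^2/\tau^2}\be_i$.
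\item[(c)] Every $K^q$ is symmetric and doubly stochastic, with $K^q_{ij}\le\min\{K^q_{ii},K^q_{jj}\}$. The entry $K^q_{ii}$ lies in $[1/n,1]$ and is nondecreasing in $q$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

Data are collected by randomizing around a current estimate $\vartheta\in\R^d$. For a distribution $\pi$ on $\mathcal D$, let $V(\pi)=\sum_x\pi(x)xx^\top$. For a budget $b>0$, let $\pi_{\vartheta,b}$ maximize
\begin{equation}\label{eq:design}
\log\det V(\pi)-\frac db\sum_x\pi(x)g(\vartheta,x).
\end{equation}
Poor arms need only rough estimates, so we measure accuracy by
\[
\err(\vartheta,\theta)=\max_{x\in\mathcal D}\big\{|\langle x,\vartheta-\theta\rangle|-\tfrac12g(\theta,x)\big\}\ \ge0 .
\]

\begin{lemma}\label{lem:design}
Let $\pi=\pi_{\vartheta,b}$ and $V=V(\pi)$. For all $x\in\mathcal D$ and $\theta\in\R^d$,
\begin{align}
\|x\|_{V^{-1}}^2&\le d\,(1+g(\vartheta,x)/b),\label{eq:lev}\\
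g(\vartheta,x)&\le\tfrac32g(\theta,x)+2\err(\vartheta,\theta),\label{eq:gap}\\
\textstyle\sum_{x'}\pi(x')g(\theta,x')&\le2b+4\err(\vartheta,\theta).\label{eq:inst}
\end{align}
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

\subsection{Construction of Confidence Set}\label{sec:conf}
Here $\tau=\sqrt{d/N}$. Give each user $j$ an exploration budget $b_j$. A probability vector $p$ is an \emph{$\eps$-probe for $b$} if
\begin{equation}\label{eq:probe}
p_j\le\eps\min\{\eps,b_j\}/\tau^2\qquad\text{for all }j .
\end{equation}
Thus a probe is spread over enough users who explore enough. The property is preserved when $\eps$ or $b$ increases. Summing over $j$ shows that it requires
\[
\eps\ge\eps_0:=\tau/\sqrt n=\sqrt{d/T}.
\]

Fix positive budgets, a set $\mathcal P$ of at most $2n$ probability vectors, and $\delta\in(0,1]$. Epoch $s=0,1,\dots$ consists of rounds $2^s,\dots,2^{s+1}-1$. Put
\[
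\ell=\log(4mnT/\delta),\qquad\kappa_s=16\sqrt{\ell T/2^s}.
\]
The epoch starts with an estimate $\hat\Theta^s\in\BS$. User $j$ is served from $\pi_j=\pi_{\hat\theta^s_j,\kappa_sb_j}$, and we write $V_j=V(\pi_j)$. For $p\in\mathcal P$ and $x\in\mathcal D$, let
\[
Z_t=n\,p_{i_t}\,x^\top V_{i_t}^{-1}x_t\,y_t,\qquad v=2n\sum_jp_j^2\|x\|^2_{V_j^{-1}},\qquad\beta_s(p,x)=\tfrac94\sqrt{v\ell/2^s}.
\]
Clip each $Z_t$ to $[-\chi,\chi]$, where $\chi=\sqrt{2^sv/\ell}$, and let $\hat\mu_s(p,x)$ be the average over the epoch. The confidence set is the convex set
\begin{equation}\label{eq:conf}
\mathcal C_s=\Big\{F\in\BS:\ \Big|\sum_jp_j\langle x,F_j\rangle-\hat\mu_s(p,x)\Big|\le\beta_s(p,x)\ \text{ for all }p\in\mathcal P,\ x\in\mathcal D\Big\}.
\end{equation}

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, $\Theta\in\mathcal C_s$ for every completed epoch. If $p$ is an $\eps$-probe for $b$, then
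\[
2\beta_s(p,x)\le\tfrac12\kappa_s\eps+\tfrac14\sum_jp_j\,g(\hat\theta^s_j,x).
\]
\end{lemma}
\begin{proof}See Appendix C.\end{proof}

\begin{remark}
Every point of $\mathcal C_s$ is smooth and passes all the tests. One estimate therefore inherits the accuracy of every probe, and the agent never has to choose among probes. This lets us combine single-user and network guarantees.
\end{remark}

\section{Algorithms}
The first algorithm splits the users at random and treats each part as one user. A rooted spanning forest is a spanning forest with one marked vertex in each tree.

\medskip\noindent\textbf{Algorithm 1: GraphForest.}
\begin{enumerate}
\item Set $q=NS^2/d^2$. Draw a rooted spanning forest with probability proportional to $q^{\#\text{trees}}\prod_{\text{edges }ij}W_{ij}$, for example by Wilson's algorithm \cite{wilson,avena}.
\item Give each tree its own learner, and pass each round to the learner whose tree contains $i_t$. The learner ignores which of its users has arrived.
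\item Each learner starts from $\vartheta^0=0$. For $s=0,1,\dots$, it spends its next $2^s$ rounds drawing arms from $\pi=\pi_{\vartheta^s,\,d2^{-s/2}}$. It then sets $\vartheta^{s+1}=2^{-s}V(\pi)^{-1}\sum x_ty_t$, summing over those rounds.
\end{enumerate}
After the forest is drawn, the work in a round does not depend on $n$.

The second algorithm controls how much each user explores.

\medskip\noindent\textbf{Algorithm 2: GraphProbe.} The inputs are $b$, $\mathcal P$ and $\delta$. Set $\hat\Theta^0=0$. In epoch $s=0,1,\dots$:
\begin{enumerate}
\item When user $j$ arrives, draw an arm from $\pi_{\hat\theta^s_j,\kappa_sb_j}$.
\item At the end of the epoch, let $\hat\Theta^{s+1}$ be any point of $\mathcal C_s$, or $0$ if $\mathcal C_s$ is empty.
\end{enumerate}
The inputs $b$ and $\mathcal P$ are computed from the graph before play, as described in Appendix E.

\section{Analysis}
Two quantities govern the trade-off. Both use $\tau=\sqrt{d/N}$, and whenever they appear we assume $T\ge d$, so that $\eps_0\le1$.

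The first is the price of the single-user caps. A vector $r\in(0,\infty)^n$ asks that user $i$ have regret at most $Nr_i$. Define
\begin{equation}\label{eq:price}
\sP(r)=\min\Big\{\sum_jb_j:\ \begin{array}{l}0\le b_j\le r_j\text{ for all }j,\text{ and every }i\text{ with }r_i<1\\ \text{has an }r_i\text{-probe }p^i\text{ for }b\text{ with }\bias_i(p^i)\le r_i\end{array}\Big\},
\end{equation}
with $\sP(r)=\infty$ if there is no feasible point. This is a convex program in $(b,p^1,\dots,p^n)$ with a compact feasible set. By Lemma~\ref{lem:pot}(b,c), the choice $b_i=\omega_i(\tau)$, $p^i=K^{S^2/\tau^2}\be_i$ is feasible whenever $r_i\ge\omega_i(\tau)$ for all $i$.

The second quantity does not involve the caps. Let $\eps_k=16^k\eps_0$, and let $k^*$ be the largest $k$ with $\eps_k\le1$. For $M>0$, put
\[
U_k(M)=\Big\{i:\ \sum_j\min\big\{K^{S^2/(\eps_kM)}_{ij},\ \eps_k^2/\tau^2\big\}<\tfrac12\Big\}.
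\]
These are the users whose resolvent row is too concentrated to give accuracy $\eps_k$. Define
\begin{equation}\label{eq:M}
\sM=\min\big\{M\in\{n\eps_0,2n\eps_0,4n\eps_0,\dots\}:\ \eps_k|U_k(M)|\le M\text{ for }0\le k\le k^*\big\}.
\end{equation}
The condition holds for every $M\ge n$, so $\sM$ is finite.

\subsection{Regret Upper Bound}
\begin{theorem}\label{thm:forest}
Let $\Psi_i=\Psi_i(d/\sqrt N)$, that is, $\Psi_i^2=\big[(I+\frac{d^2}{NS^2}L)^{-1}\big]_{ii}$. For every graph, every arm set and every $\Theta\in\BS$, \textbf{GraphForest} satisfies
\[
\E R_{i,T}\le133\min\{N,\ \Psi_i\,d\sqrt N\}\qquad\text{for all users }i .
\]
In particular, $\E R_T\le133\,d\,(T\sum_i\Psi_i^2)^{1/2}$.
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

\begin{theorem}\label{thm:probe}
There is a universal constant $C$ with the following property. For every graph, every arm set and every $r$ with $\sP(r)<\infty$, there are inputs $b,\mathcal P$ such that, for every $\Theta\in\BS$, \textbf{GraphProbe} satisfies with probability at least $1-2\delta$
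\[
R_{i,T}\le C\sqrt\ell\,Nr_i+2\ell\quad\text{for all }i,\qquad
R_T\le C\sqrt\ell\,N\big(\sP(r)+\sM\log(eT)\big)+2\ell .
\]
For $\delta=1/T$, the same bounds hold in expectation without the terms $2\ell$.
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

\begin{remark}
Taking $r_i=\omega_i(\sqrt{d/N})$ gives a high-probability companion to Theorem~\ref{thm:forest}. All users satisfy $R_{i,T}\le C\,\Psi_i(\sqrt{d/N})\sqrt{dN\ell}+2\ell$ simultaneously.
\end{remark}

\subsection{Regret Lower Bound}
Both lower bounds use independent standard Gaussian noise. They hold for every graph and every $S$.

\begin{theorem}\label{thm:lowone}
Let $\mathcal D=\{\pm d^{-1/2}\}^d$, and let $\Psi_i$ be as in Theorem~\ref{thm:forest}. For every user $i$ and every policy,
\[
\sup_{\Theta\in\BS}\E R_{i,T}\ge\tfrac14\min\{N,\ \Psi_i\,d\sqrt N\}.
\]
\end{theorem}
\begin{proof}See Appendix F.\end{proof}

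\begin{theorem}\label{thm:lowall}
Let $\mathcal D=\{\be_1,\dots,\be_d\}$ with $2\le d\le T$. Suppose that a policy satisfies $\E R_{i,T}\le Nr_i$ for all $i$ and $\E R_T\le NM$, for every $\Theta\in\BS$. Then
\[
\sP(24r)\le3M\log_2(2T)\qquad\text{and}\qquad\sM\le2^{11}M\sqrt{\log(en)} .
\]
\end{theorem}
\begin{proof}See Appendix G.\end{proof}

Theorems~\ref{thm:probe} and~\ref{thm:lowall} identify the attainable region, in the worst case over arm sets. Up to polylogarithmic factors in the caps and in the total,
\[
\text{least network regret under the caps }Nr_1,\dots,Nr_n\quad=\quad N\big(\sM+\sP(r)\big).
\]
Precisely, if any policy attains $(r,M)$ on the arm set of Theorem~\ref{thm:lowall}, then \textbf{GraphProbe} tuned to $24r$ attains $\big(\mathcal O(\sqrt\ell)\,r,\ \mathcal O(\ell^2)M\big)$ on every set of $m$ arms in $\R^d$.

\subsection{Comparison with GraphUCB and Kernel Methods}
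In \cite{yang}, $\Psi_{i,T}$ is the ratio of $\sum_t\|x_t\|^2_{\Lambda_{i,t}^{-1}}$ to $\sum_t\|x_t\|^2_{(A_{i,t}+\alpha I)^{-1}}$ over the rounds of user $i$, where
\[
\Lambda_{i,t}=A_{i,t}+2\alpha I+\alpha^2\sum_j\mathcal L_{ij}^2A_{j,t}^{-1}.
\]
Here $\mathcal L$ is the random-walk Laplacian, and the $A_{j,t}\succeq\lambda I$ are Gram matrices with the ridge $\lambda$ used there. Since $\sum_j\mathcal L_{ij}^2\le2$, we have $\Lambda_{i,t}\preceq(2+2\alpha/\lambda)(A_{i,t}+\alpha I)$. Hence $\Psi_{i,T}\ge(2+2\alpha/\lambda)^{-1}$ on every graph. For fixed $\alpha$ and $\lambda$, that bound improves on independent \textbf{LinUCB} learners by at most a constant.

The order of the bound in Theorem~\ref{thm:forest} is never larger, since $\Psi_i\le1$. On a connected graph, $\Psi_i\to n^{-1/2}$ as $S\to0$, so the gain reaches a factor $\sqrt n$.

The bounds of \cite{gang,horde,wu} concern network regret only. This is the case $r\equiv1$, where $\sP(r)=0$. In our setting, Theorem~\ref{thm:lowall} shows that no algorithm improves on Theorem~\ref{thm:probe} in the worst case by more than logarithmic factors. Those methods do allow changing arm sets, and \cite{wu} allows nonlinear payoffs. Our results cover neither.

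\section{Example}
Take the cycle on $n$ users with unit weights. Let $S^2=1/n$, the order of the energy of a smooth function sampled at $n$ equally spaced points of a circle. Let $T=nd$, so that $N=d$ and $\sqrt{d/N}=1$.

\begin{corollary}\label{cor:cycle}
Consider this cycle with the arms and noise of Theorem~\ref{thm:lowall}. Up to polylogarithmic factors, the least attainable common cap is $r=n^{-1/4}$, and for $r\ge n^{-1/4}$ the least network regret under the caps $Nr$ is
\[
N\,(n^{2/3}+r^{-3}).
\]
\end{corollary}
\begin{proof}See Appendix H.\end{proof}

The two ends of the frontier are as follows, in worst-case regret and up to logarithms.
\begin{center}
\begin{tabular}{lcc}
\hline
Priority & Largest single-user regret & Network regret\\\hline
Users first & $Nn^{-1/4}$ & $Nn^{3/4}$\\
Network first & $Nn^{-2/9}$ & $Nn^{2/3}$\\\hline
\end{tabular}
\end{center}
The conflict arises because a short arc of users may prefer a different arm from everyone else. Missing that arc costs the network little. Protecting its users requires exploration around the whole cycle, since the arc could be anywhere.

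\section{Conclusion}
We determined the minimax regret of each user on every graph up to universal constants, and showed that all users can attain it together. We also determined the cost of single-user guarantees in network regret, up to logarithmic factors. These factors include $\log m$, so the dependence of the trade-off on $d$ remains open for exponentially large arm sets. Our algorithms use a known $S$, a fixed arm set and uniform arrivals. Relaxing these assumptions is a natural next step.

\begin{thebibliography}{99}\small
\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al, C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{monster} A.~Agarwal, D.~Hsu, S.~Kale, J.~Langford, L.~Li, R.~Schapire. Taming the monster. ICML, 2014.
\bibitem{elim} Arm elimination is optimal for linear bandits. arXiv:2612.23457, 2026.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, R.~Schapire. The nonstochastic multiarmed bandit problem. SIAM J.\ Comput., 2002.
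\bibitem{avena} L.~Avena, A.~Gaudilli\`ere. Two applications of random spanning forests. J.\ Theoret.\ Probab., 2018.
\bibitem{baek} J.~Baek, V.~Farias. Fair exploration via axiomatic bargaining. arXiv:2106.02553, 2021.
\bibitem{baron} Y.~Bar-On, Y.~Mansour. Individual regret in cooperative nonstochastic multi-armed bandits. NeurIPS, 2019.
\bibitem{blanchard} M.~Blanchard, V.~Goyal. Collaborative min-max regret in grouped multi-armed bandits. arXiv:2506.10313, 2025.
\bibitem{heavy} S.~Bubeck, N.~Cesa-Bianchi, G.~Lugosi. Bandits with heavy tail. IEEE Trans.\ Inf.\ Theory, 2013.
\bibitem{rips} R.~Camilleri, J.~Katz-Samuels, K.~Jamieson. High-dimensional experimental design and kernel bandits. ICML, 2021.
\bibitem{gang} N.~Cesa-Bianchi, C.~Gentile, G.~Zappella. A gang of bandits. NeurIPS, 2013.
\bibitem{chebotarev} P.~Chebotarev, E.~Shamis. The matrix-forest theorem and measuring relations in small social groups. Autom.\ Remote Control, 1997.
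\bibitem{donoho} D.~Donoho. Statistical estimation and optimal recovery. Ann.\ Statist., 1994.
\bibitem{foster} D.~Foster, C.~Gentile, M.~Mohri, J.~Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
\bibitem{gaba} M.~Herbster, S.~Pasteris, F.~Vitale, M.~Pontil. A gang of adversarial bandits. NeurIPS, 2021.
\bibitem{huang} X.~Huang, K.~Xu, D.~Lee, H.~Hassani, H.~Bastani, E.~Dobriban. Optimal multitask linear regression and contextual bandits under sparse heterogeneity. arXiv:2306.06291, 2023.
\bibitem{kt} J.~Kleinberg, \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships. J.\ ACM, 2002.
\bibitem{pareto} T.~Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
\bibitem{book} T.~Lattimore, C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{nemirovski} A.~Nemirovski. Topics in non-parametric statistics. Saint-Flour lecture notes, Springer, 2000.
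\bibitem{personal} On the optimal regret of collaborative personalized linear bandits. arXiv:2506.15943, 2025.
\bibitem{pilavci} Y.~Pilavc\i, P.-O.~Amblard, S.~Barthelm\'e, N.~Tremblay. Graph Tikhonov regularization and interpolation via random spanning forests. arXiv:2011.10450, 2020.
\bibitem{raghavan} M.~Raghavan, A.~Slivkins, J.~Wortman Vaughan, Z.~S.~Wu. The externalities of exploration and how data diversity helps exploitation. COLT, 2018.
\bibitem{sessa} P.~G.~Sessa, P.~Laforgue, N.~Cesa-Bianchi, A.~Krause. Multitask learning with no regret. arXiv:2308.01744, 2023.
\bibitem{falcon} D.~Simchi-Levi, Y.~Xu. Bypassing the monster. Math.\ Oper.\ Res., 2022.
\bibitem{spectral} M.~Valko, R.~Munos, B.~Kveton, T.~Koc\'ak. Spectral bandits for smooth graph functions. ICML, 2014.
\bibitem{horde} S.~Vaswani, M.~Schmidt, L.~Lakshmanan. Horde of bandits using Gaussian Markov random fields. AISTATS, 2017.
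\bibitem{wilson} D.~Wilson. Generating random spanning trees more quickly than the cover time. STOC, 1996.
\bibitem{wu} S.~Wu, A.~Amini. Laplacian kernelized bandit. arXiv:2601.00461, 2026.
\bibitem{yang} K.~Yang, X.~Dong, L.~Toni. Laplacian-regularized graph bandits: algorithms and theoretical analysis. AISTATS, 2020. arXiv:1907.05632.
\end{thebibliography}

\section*{Appendix A}
\textbf{Proof of Lemma~\ref{lem:pot}.} The lemma is a graph instance of the duality between hardest perturbations and optimal linear estimators \cite{donoho}.

(a) Clipping $f$ to $[0,1]$ does not increase the objective, so by compactness there is a minimizer $u\in[0,1]^n$. Let $H=L/S^2+\operatorname{diag}(\rho)/\tau^2$. Stationarity in the coordinates $j\ne i$ makes $Hu$ a multiple of $\be_i$. Since $u^\top Hu=c$ and $u_i=1$, we have $Hu=c\,\be_i$. For $c>0$ this reads
\[
p=\be_i-Lu/(cS^2).
\]
So the nonnegative vector $p$ sums to one. If $\En(f)\le S^2$, then Cauchy--Schwarz and $\En(u)\le cS^2$ give
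\[
|\langle p,f\rangle-f_i|=|u^\top Lf|/(cS^2)\le c^{-1/2}.
\]

(b) Now $H^{-1}=\tau^2K$ with $K=K^{S^2/\tau^2}$. Thus $u=c\tau^2K\be_i$, which gives $p=K\be_i$ and $1=c\tau^2K_{ii}$.

(c) Every $q$ equals $S^2/\tau^2$ for some $\tau$. By (a) and (b), each column of the symmetric matrix $K^q$ is a probability vector, and $K^q_{ji}/K^q_{ii}=u_j\le1$. This also gives $K^q_{ii}\in[1/n,1]$. Finally, each eigenvalue $\lambda\ge0$ of $L$ yields the eigenvalue $q/(q+\lambda)$ of $K^q$, with the same eigenvector, and this is nondecreasing in $q$. \qed

\section*{Appendix B}
\textbf{Proof of Lemma~\ref{lem:design}.} Since $\mathcal D$ spans $\R^d$, a maximizer of \eqref{eq:design} exists and $V$ is invertible. Write $\hat g=g(\vartheta,\cdot)$, $g=g(\theta,\cdot)$ and $\bar g=\sum_x\pi(x)\hat g(x)$. The derivative of \eqref{eq:design} towards the point mass at $x$ is nonpositive, so
\[
\|x\|^2_{V^{-1}}\le d+\tfrac db(\hat g(x)-\bar g).
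\]
This proves \eqref{eq:lev}. Taking $x$ with $\hat g(x)=0$ gives $\bar g\le b$.

Let $x^*$ and $\hat x$ be optimal for $\theta$ and $\vartheta$, and put $z=\err(\vartheta,\theta)$. Then
\begin{align*}
\hat g(x)&=\langle\hat x-x,\vartheta\rangle\le g(x)-g(\hat x)+2z+\tfrac12g(x)+\tfrac12g(\hat x),\\
g(x)&=\langle x^*-x,\theta\rangle\le\hat g(x)+2z+\tfrac12g(x).
\end{align*}
The first line gives \eqref{eq:gap}. The second gives $g\le2\hat g+4z$, and averaging under $\pi$ gives \eqref{eq:inst}. \qed

\section*{Appendix C}
\textbf{Proof of Lemma~\ref{lem:conf}.} Fix $s$, $p$ and $x\ne0$; the case $x=0$ is trivial. Condition on the history before the epoch, which determines $v$ and $\chi$. Given the past, $Z_t$ has mean $\mu=\sum_jp_j\langle x,\theta_j\rangle$ and second moment at most $v$.

Let $\tilde Z_t$ be the clipped value. Since $(|z|-\chi)_+\le z^2/(4\chi)$, its conditional mean is within $v/(4\chi)$ of $\mu$. Using $e^z\le1+z+z^2$ on $[-1,1]$,
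\[
\E\big[e^{\pm(\tilde Z_t-\mu)/\chi}\mid\text{past}\big]\le e^{5v/(4\chi^2)}.
\]
Iterate over the epoch and apply Markov's inequality. With probability at least $1-2e^{-\ell}$,
\[
|\hat\mu_s(p,x)-\mu|\le\frac{5v}{4\chi}+\frac{\chi\ell}{2^s}=\beta_s(p,x).
\]
A union bound over at most $2nmT$ triples $(s,p,x)$ proves the first claim.

For the second, put $G=\sum_jp_jg(\hat\theta^s_j,x)$. By \eqref{eq:lev}, \eqref{eq:probe} and $nd/\tau^2=T$,
\[
v\le2nd\sum_jp_j\Big(p_j+\frac{p_j}{b_j}\cdot\frac{g(\hat\theta_j^s,x)}{\kappa_s}\Big)\le2T\eps\,(\eps+G/\kappa_s).
\]
Hence $\beta_s(p,x)^2\le\frac{81}{2048}\kappa_s\eps(\kappa_s\eps+G)\le\frac1{16}(\kappa_s\eps+G/2)^2$. \qed

\section*{Appendix D}
\textbf{Proof of Theorem~\ref{thm:forest}.}

\emph{Step 1: one learner.} Suppose that, given the past and the arm $x$, a learner's payoff has mean $\langle x,\theta\rangle$ and second moment at most $2$, where $\|\theta\|\le1$. We show that its expected regret after any fixed number $t$ of its rounds is at most $131d\sqrt t$.

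Let $b_s=d2^{-s/2}$ and $z_s=\err(\vartheta^s,\theta)$. Let $V$ be the design matrix of stage $s$, and put $\zeta=\|\vartheta^{s+1}-\theta\|_V$. The vectors $V^{-1/2}x_ty_t-V^{1/2}\theta$ of that stage are martingale differences with second moment at most $2d$. Thus $\E\zeta^2\le2d2^{-s}$. By Cauchy--Schwarz and \eqref{eq:lev},
\[
|\langle x,\vartheta^{s+1}-\theta\rangle|\le\zeta\sqrt{\tfrac d{b_s}\big(b_s+g(\vartheta^s,x)\big)}\le\frac{d\zeta^2}{b_s}+\frac{b_s+g(\vartheta^s,x)}4 .
\]
With \eqref{eq:gap}, this gives $\E z_{s+1}\le\frac12\E z_s+\frac94b_s$. Since $z_0\le1$ and $\frac{11}2+\frac94\le11/\sqrt2$, induction gives $\E z_s\le11b_s$. By \eqref{eq:inst}, each round of stage $s$ has expected regret at most $46b_s$. In the learner's $t'$-th round we have $b_s\le d\sqrt{2/t'}$. Summing over $t'\le t$ gives at most $92\sqrt2\,d\sqrt t\le131d\sqrt t$.

\emph{Step 2: one tree.} Condition on the forest. Let $\mathcal T$ be the vertex set of the tree containing $i$, and let $\bar\theta=|\mathcal T|^{-1}\sum_{j\in\mathcal T}\theta_j$. Condition also on the set of rounds with $i_t\in\mathcal T$. Future arrivals are independent of the history, so the noise assumptions still hold.

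In each of these rounds, $i_t$ is uniform on $\mathcal T$ and independent of the past and of $x_t$. Hence Step 1 applies with $\theta=\bar\theta$. The number of these rounds has mean $N|\mathcal T|$. By the same independence, the Lipschitz property of $g$ and Jensen's inequality,
\[
\E[R_{i,T}\mid\text{forest}]=\frac1{|\mathcal T|}\E\Big[\sum_{t:\,i_t\in\mathcal T}g(\theta_i,x_t)\,\Big|\,\text{forest}\Big]\le131d\sqrt{N/|\mathcal T|}+2N\|\theta_i-\bar\theta\|.
\]

\emph{Step 3: averaging over the forest.} The root of the tree containing $i$ equals $j$ with probability $K^q_{ij}$. Given the partition into trees, that root is uniform on $\mathcal T$. See \cite{avena} or \cite[Eqs.~8--9]{pilavci}. Therefore
\[
\E\big[\mathbf 1\{j\in\mathcal T\}/|\mathcal T|\big]=K^q_{ij}.
\]
Taking $j=i$ gives $\E|\mathcal T|^{-1/2}\le\Psi_i$. Apply \eqref{eq:dev} and Lemma~\ref{lem:pot} with $\tau=d/\sqrt N$, for which $q=S^2/\tau^2$. This gives
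\[
\E\|\theta_i-\bar\theta\|\le\sum_jK^q_{ij}\|\theta_j-\theta_i\|\le\Psi_id/\sqrt N .
\]
So $\E R_{i,T}\le133\Psi_id\sqrt N$. Also $\E R_{i,T}\le2N$, since gaps are at most $2$. The network bound follows from Cauchy--Schwarz. \qed

\section*{Appendix E}
Throughout, $\tau=\sqrt{d/N}$ and $\omega_i=\omega_i(\tau)$. For a set $A$ of users, let
\[
\bar R_A=\sum_{t\le T}\E\big[\mathbf 1\{i_t\in A\}\,g(\theta_{i_t},x_t)\mid\text{history before round }t\big].
\]
Then $\E\bar R_A=\E\sum_{i\in A}R_{i,T}$, and always $\bar R_A\le2N|A|$.

\begin{lemma}\label{lem:group}
Suppose that each $i\in A$ is assigned an $a_i$-probe $p^i\in\mathcal P$ for $b$. Suppose also that $\sum_{i\in A}\dev_i(p^i,F)\le B$ for all $F\in\BS$. On the event of Lemma~\ref{lem:conf}, \textbf{GraphProbe} satisfies
\[
\bar R_A\le660\sqrt\ell\,N\sum_{i\in A}(a_i+b_i)+20NB .
\]
\end{lemma}
\begin{proof}
Both $\Theta$ and $\hat\Theta^{s+1}$ lie in $\mathcal C_s$, so
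\[
|\langle x,\hat\theta_i^{s+1}-\theta_i\rangle|\le\dev_i(p^i,\hat\Theta^{s+1})+\dev_i(p^i,\Theta)+2\beta_s(p^i,x).
\]
By Lemma~\ref{lem:conf}, the Lipschitz property of $g$ and \eqref{eq:gap},
\[
2\beta_s(p^i,x)\le\tfrac12\kappa_sa_i+\tfrac12\dev_i(p^i,\hat\Theta^s)+\tfrac38g(\theta_i,x)+\tfrac12\err(\hat\theta_i^s,\theta_i).
\]
Put $z_s=\sum_{i\in A}\err(\hat\theta^s_i,\theta_i)$ and $a=\sum_{i\in A}a_i$. All three signals lie in $\BS$, so
\[
z_{s+1}\le\tfrac12z_s+\tfrac12\kappa_sa+\tfrac52B .
\]
Since $a_i\ge\eps_0$, we have $z_0\le|A|\le\kappa_0a$. Since $2\kappa_s\le3\kappa_{s+1}$, induction gives $z_s\le3\kappa_sa+5B$. By \eqref{eq:inst}, a round of epoch $s$ adds at most $\frac1n\big(2\kappa_s\sum_{i\in A}b_i+12\kappa_sa+20B\big)$ to $\bar R_A$. Finally, $\sum_{s:\,2^s\le T}2^s\kappa_s\le55\sqrt\ell\,T$.
\end{proof}

The next lemma builds probes that are accurate on average over users. Its budgets are small enough that no single-user guarantee is harmed.

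\begin{lemma}\label{lem:net}
There are budgets $b'$, a set $A$ containing all but at most $16\sM$ users, and for each $i\in A$ a $b'_i$-probe $p^i$ for $b'$, such that
\[
0<b'_j\le32\min\{1,\omega_j\},\qquad\sum_jb'_j\le32(k^*+2)\sM,\qquad\sup_{F\in\BS}\sum_{i\in A}\dev_i(p^i,F)\le16(k^*+1)\sM .
\]
\end{lemma}
\begin{proof}
\emph{Budgets.} Let the level $k(j)$ be the least $k\le k^*$ with $j\notin U_k(\sM)$, or $k^*+1$ if there is none. At most $16\sM/\eps_k$ users have level $k$. For $k\ge1$ this holds because they lie in $U_{k-1}(\sM)$, and for $k=0$ because $\sM\ge n\eps_0$. Set $b'_j=2\eps_{k(j)}$ and $A=\{j:k(j)\le k^*\}$. The bound on $\sum_jb'_j$ follows. So does the bound on $n-|A|$, since $\eps_{k^*+1}>1$.

Put $q_k=S^2/(\eps_k\sM)$. As $\eps_k\sM\ge n\eps_0^2=\tau^2$, we have $q_k\le S^2/\tau^2$. Lemma~\ref{lem:pot}(c) gives $K^{q_k}_{jl}\le\omega_j^2/\tau^2$ for all $l$. Hence $j\in U_k(\sM)$ forces $\eps_k<\omega_j$. If $k(j)\ge1$, it follows that $\eps_{k(j)-1}\le\min\{1,\omega_j\}$. Also $\eps_0\le\min\{1,\omega_j\}$ for every $j$. In both cases $b'_j\le32\min\{1,\omega_j\}$.

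\emph{Probes.} We proceed by induction on the level. For $i$ of level $k\le k^*$, write $K=K^{q_k}$. Let $\tilde K_{ij}$ be $\min\{K_{ij},\eps_k^2/\tau^2\}$, normalized to sum to one over $j$. Since $i\notin U_k(\sM)$,
\[
\tilde K_{ij}\le2\min\{K_{ij},\eps_k^2/\tau^2\}.
\]
Users of lower level explore less, so we forward their weight to their own probes:
\[
p^i=\sum_{j:\,k(j)\ge k}\tilde K_{ij}\be_j+\sum_{j:\,k(j)<k}\tilde K_{ij}\,p^j .
\]
Fix a coordinate $l$ and let $h=\eps_k\min\{\eps_k,\eps_{k(l)}\}/\tau^2$. The first sum contributes at most $2h$ to $p^i_l$. By induction, each $p^j$ in the second sum is a $2\eps_{k-1}$-probe, so that sum contributes at most $h/4$. Thus $p^i_l\le4h$, which is \eqref{eq:probe} for $\eps=2\eps_k=b'_i$.

\emph{Deviation.} Fix $F\in\BS$. Write $D_i=\dev_i(p^i,F)$ and $J_k=\sum_{i:\,k(i)\le k}D_i^2$, with $J_{-1}=0$. For $i$ of level $k$, the triangle inequality gives
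\[
D_i\le\sum_j\tilde K_{ij}\|F_j-F_i\|+\sum_{j:\,k(j)<k}\tilde K_{ij}D_j .
\]
By Jensen's inequality and $\tilde K_{ij}\le2K_{ij}$,
\[
D_i^2\le4\sum_jK_{ij}\|F_j-F_i\|^2+4\sum_{j:\,k(j)<k}K_{ij}D_j^2 .
\]
The matrix $K$ is doubly stochastic and $I-K\preceq L/q_k$. Hence
\[
\sum_{i,j}K_{ij}\|F_j-F_i\|^2=2\tr\big(F^\top(I-K)F\big)\le2\eps_k\sM .
\]
Summing over the users of level $k$ gives $J_k\le5J_{k-1}+8\eps_k\sM$, so $J_k\le16\eps_k\sM$ by induction. By Cauchy--Schwarz,
\[
\sum_{i:\,k(i)=k}D_i\le\sqrt{(16\sM/\eps_k)\,J_k}\le16\sM .
\]
Summing over $k\le k^*$ completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:probe}.} Take a minimizer of \eqref{eq:price}, with budgets $b''$. Run \textbf{GraphProbe} with $b=b'+b''$, and let $\mathcal P$ contain the probes of this minimizer and those of Lemma~\ref{lem:net}. All of them remain probes for $b$. Work on the event of Lemma~\ref{lem:conf}.

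\emph{Single users.} If $r_i\ge1$, then $\bar R_{\{i\}}\le2Nr_i$. Otherwise let $p$ be the probe of $i$ in \eqref{eq:price}, and let $u$ be the minimizer in Lemma~\ref{lem:pot} for $\rho\equiv1$. Since $\|p\|^2\le\max_jp_j\le r_i^2/\tau^2$,
\[
1=u_i\le|u_i-\langle p,u\rangle|+\|p\|\|u\|\le r_i\big(\sqrt{\En(u)}/S+\|u\|/\tau\big)\le\sqrt2\,r_i/\omega_i .
\]
Hence $b_i\le32\omega_i+r_i\le47r_i$. By \eqref{eq:dev}, Lemma~\ref{lem:group} applies to $\{i\}$ with $a_i=B=r_i$. It gives $\bar R_{\{i\}}=\mathcal O(\sqrt\ell Nr_i)$.

\emph{Network.} Apply Lemma~\ref{lem:group} to the set and probes of Lemma~\ref{lem:net}. The remaining users contribute at most $32N\sM$. Since $k^*+2=\mathcal O(\log(eT))$,
\[
\bar R_{\{1,\dots,n\}}=\mathcal O\big(\sqrt\ell N(\sP(r)+\sM\log(eT))\big).
\]

\emph{Expectation.} For $\delta=1/T$, the failure event adds at most $2N/T\le2Nr_i$ for user $i$, because $r_i\ge\eps_0$. It adds at most $2\le2N\sM$ for the network.

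\emph{High probability.} A variable $X\in[0,1]$ satisfies $\E e^X\le e^{2\E X}$. Apply this conditionally to $X=\frac12\mathbf 1\{i_t\in A\}g(\theta_{i_t},x_t)$ and use Markov's inequality. Then $\sum_{i\in A}R_{i,T}\le2\bar R_A+2\ell$ except with probability $e^{-\ell}$. A union bound over the $n$ singletons and the full set costs at most $\delta$. \qed

\section*{Appendix F}
We first record three standard facts, used in both lower bounds. Fix a policy. Let $X_j(x)$ be the average over $t\le T$ of the probability that it plays $x$, given the history before round $t$ and $i_t=j$. This is a function of the history with $\sum_xX_j(x)=1$. Uniform independent arrivals and the chain rule for relative entropy give
\begin{align}
\E_\Theta R_{j,T}&=N\sum_x\E_\Theta[X_j(x)]\,g(\theta_j,x),\label{eq:reg}\\
\mathrm{KL}(P_\Theta,P_{\Theta'})&=\frac N2\sum_{j,x}\E_\Theta[X_j(x)]\,\langle x,\theta_j-\theta'_j\rangle^2.\label{eq:kl}
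\end{align}
By Pinsker's inequality, the means of a $[0,1]$-valued statistic under the two laws differ by at most $\sqrt{\mathrm{KL}/2}$.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:lowone}.} Let $\tau=d/\sqrt N$, $\omega=\omega_i(\tau)$ and $\gamma=\frac12\min\{1,\omega\}$. The minimizer $u$ of Lemma~\ref{lem:pot} for $\rho\equiv1$ has $\En(u)\le S^2/\omega^2$ and $\|u\|^2\le\tau^2/\omega^2$. For $\sigma\in\{\pm1\}^d$, put $\theta_j=\gamma u_j\sigma/\sqrt d$. These instances lie in $\BS$.

Flipping one sign of $\sigma$ changes each mean payoff of user $j$ by $2\gamma u_j/d$ in absolute value. By \eqref{eq:kl}, the divergence between the two instances is $2\gamma^2\|u\|^2/\tau^2\le\frac12$. For each of them, consider the expected $X_i$-mass of the arms whose sign in that coordinate is wrong. By Pinsker's inequality, the two masses sum to at least $\frac12$.

Each wrong coordinate costs user $i$ exactly $2\gamma/d$. Averaging \eqref{eq:reg} over $\sigma$ gives regret at least $N\cdot d\cdot\frac{2\gamma}d\cdot\frac14=\frac14N\min\{1,\omega\}$. Finally, $N\omega=\Psi_id\sqrt N$. \qed

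\section*{Appendix G}
Here $\tau=\sqrt{d/N}$.

\medskip\noindent\textbf{Proof of the first bound in Theorem~\ref{thm:lowall}.} We read off a feasible point of \eqref{eq:price} from the policy's behaviour when all users agree. For $0<\gamma\le\frac13$, let $\E_\gamma$ refer to the instance $\theta_j\equiv\gamma\be_1$. Put $\rho^\gamma_j=1-\E_\gamma X_j(\be_1)$. By \eqref{eq:reg},
\begin{equation}\label{eq:null}
\gamma\rho_j^\gamma\le r_j,\qquad\gamma\sum_j\rho_j^\gamma\le M .
\end{equation}
Fix $i$ with $r_i<\frac1{24}$, and let $\gamma=\gamma_i<\frac13$ be the integer power of two in $[4r_i,8r_i)$. Take $c$ and $u$ from Lemma~\ref{lem:pot} with $\rho=\rho^\gamma$. We claim that $c\ge1/(9\gamma^2)$.

Suppose not. For $a\ne1$, consider the instance $\theta_j=\gamma\be_1+2\gamma u_j\be_a$. Its norms are at most $\sqrt5\gamma<1$ and its energy is at most $4\gamma^2cS^2<S^2$, so it lies in $\BS$. By \eqref{eq:kl}, the divergences from the constant instance to these $d-1$ alternatives sum to
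\[
2\gamma^2N\sum_j\rho^\gamma_ju_j^2\le2\gamma^2cd .
\]
One alternative, with expectation $\E'$, therefore has divergence at most $4\gamma^2c<\frac49$. Under it, arm $\be_1$ has gap $\gamma$ for user $i$. Adding this user's regret bounds on the two instances and using Pinsker's inequality,
\[
2r_i\ge\gamma\big(1-\E_\gamma X_i(\be_1)+\E'X_i(\be_1)\big)\ge\gamma\big(1-\sqrt{2/9}\big)>\gamma/2 .
\]
This contradicts $\gamma\ge4r_i$ and proves the claim.

Lemma~\ref{lem:pot}(a) now gives a probability vector $p^i$ with
\[
\bias_i(p^i)\le3\gamma_i\le24r_i,\qquad p^i_j\le9\gamma_i^2\rho_j^{\gamma_i}/\tau^2 .
\]
Set $b_j=\max\{3\gamma_i\rho_j^{\gamma_i}:r_i<\frac1{24}\}$, where an empty maximum is $0$. Then $p^i$ is a $3\gamma_i$-probe for $b$, hence a $24r_i$-probe. By \eqref{eq:null}, $b_j\le3r_j$. So $b$ is feasible for $\sP(24r)$.

The probe property forces $3\gamma_i\ge\eps_0$. Thus the $\gamma_i$ take at most $\log_2(2T)$ distinct values. By \eqref{eq:null}, each value contributes at most $3M$ to $\sum_jb_j$. \qed

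\medskip
For the second bound we run the argument of \cite{auer} on many disjoint sets of users.

\begin{lemma}\label{lem:bumps}
Let $\psi_1,\psi_2,\dots\in[0,1]^n$ be finitely many signals with disjoint supports, each of size at most $w$. Let $Q=\{j:\psi_l(j)=1\text{ for some }l\}$. If $0<\gamma\le\min\{1,\tau/(2\sqrt w)\}$ and $\gamma^2\sum_l\En(\psi_l)\le S^2$, then in the setting of Theorem~\ref{thm:lowall}, $M\ge\gamma|Q|/4$.
\end{lemma}
\begin{proof}
Draw independent uniform labels $a_l\in\{1,\dots,d\}$ and put $\theta_j=\gamma\sum_l\psi_l(j)\be_{a_l}$. Disjointness and nonnegativity give $\|\theta_j-\theta_{j'}\|^2\le\gamma^2\sum_l(\psi_l(j)-\psi_l(j'))^2$. Hence $\Theta\in\BS$.

Fix $l$, the other labels, and a user $j$ with $\psi_l(j)=1$. Let $P_a$ be the law when $a_l=a$, and let $P_0$ be the law with $\psi_l$ removed. By \eqref{eq:kl}, $\sum_a\mathrm{KL}(P_0,P_a)\le N\gamma^2w/2$. The inequalities of Pinsker and Jensen give
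\[
\frac1d\sum_a\E_aX_j(\be_a)\le\frac1d+\frac{\gamma\sqrt w}{2\tau}\le\frac34 .
\]
So the regret of user $j$, averaged over the labels, is at least $N\gamma/4$. Sum over $j\in Q$.
\end{proof}

\noindent\textbf{Proof of the second bound in Theorem~\ref{thm:lowall}.} Lemma~\ref{lem:bumps} with the single signal $\psi\equiv1$ and $\gamma=\eps_0/2$ gives $M\ge n\eps_0/8$. This settles the case $\sM=n\eps_0$.

Otherwise $M_0=\sM/2$ violates the condition in \eqref{eq:M}. So for some $\eps=\eps_k\le1$, the set $U=U_k(M_0)$ has $|U|>M_0/\eps$. Write $q=S^2/(\eps M_0)$, $K=K^q$, $h=\eps^2/\tau^2$ and $\lambda=\log(en)$. By the definition of $U$,
\begin{equation}\label{eq:mass}
\sum_j(K_{ij}-h)_+>\tfrac12\qquad\text{for }i\in U .
\end{equation}

\emph{Step 1: square roots of rows are smooth.} Let $f=K\be_i$, so that $Lf=q(\be_i-f)$. The vector $f$ vanishes outside the connected component of $i$. It is positive on that component, because a zero at $j\ne i$ forces zeros at all neighbours of $j$. For $y,z>0$, Cauchy--Schwarz applied to $\int_z^y dt/(2\sqrt t)$ gives $(\sqrt y-\sqrt z)^2\le\frac14(y-z)(\log y-\log z)$. Working on the component, and bounding the entropy of $f$ by $\log n$,
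\begin{equation}\label{eq:fisher}
\En(\sqrt f)\le\tfrac14\langle Lf,\log f\rangle=\tfrac q4\Big(\log f_i-\sum_jf_j\log f_j\Big)\le\tfrac14q\lambda .
\end{equation}

\emph{Step 2: random thresholds.} We round the rows in the spirit of \cite{kt}. Let $\xi_i$, $i\in U$, be independent and uniform on $(0,2]$. With $\varphi_\xi(z)=\min\{1,(z/\sqrt\xi-1)_+\}$, define
\[
\phi_i(j)=\mathbf 1\{\xi_i\ge h/4\}\,\varphi_{\xi_i}\big(\sqrt{K_{ij}}\big),\qquad\psi_i=\Big(\phi_i-\max_{l\in U\setminus\{i\}}\phi_l\Big)_+ .
\]
The $\psi_i$ have disjoint supports. On the support of $\psi_i$ we have $K_{ij}>h/4$, so it has size at most $w=4/h$.

We have $\Pr(\phi_i(j)=1)=(K_{ij}-h)_+/8$ and $\Pr(\phi_l(j)>0)\le K_{lj}/2$. Columns of $K$ sum to one. Hence, independently of $\xi_i$, all $\phi_l$ with $l\ne i$ vanish at $j$ with probability at least $\frac12$. By \eqref{eq:mass}, the set $Q$ of Lemma~\ref{lem:bumps} satisfies
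\[
\E|Q|\ge|U|/32 .
\]

\emph{Step 3: energy.} Almost everywhere, $\varphi_\xi'(z)^2=\xi^{-1}\mathbf 1\{z^2/4<\xi<z^2\}$. Its mean over $\xi$ is at most $\log2<1$. By Cauchy--Schwarz, $\E(\varphi_\xi(z)-\varphi_\xi(z'))^2\le(z-z')^2$. With \eqref{eq:fisher}, this gives $\E\,\En(\phi_i)\le q\lambda/4$.

For a pair $j,j'$, at most two of the differences $\psi_i(j)-\psi_i(j')$ are nonzero. Each has absolute value at most $2\max_l|\phi_l(j)-\phi_l(j')|$. Thus $Y=\sum_i\En(\psi_i)$ satisfies $Y\le8\sum_i\En(\phi_i)$, and $\E Y\le2q\lambda|U|$.

\emph{Step 4: conclusion.} By Steps 2 and 3, $\E[\,|Q|-Y/(128q\lambda)\,]\ge|U|/64$. Some realization therefore has
\[
|Q|\ge M_0/(64\eps)\qquad\text{and}\qquad Y\le128q\lambda|Q| .
\]
Lemma~\ref{lem:bumps} applies with $\gamma=\min\{\eps/4,\ S/\sqrt{128q\lambda|Q|}\}$. Since $S^2/q=\eps M_0$,
\[
M\ge\frac14\min\Big\{\frac{M_0}{256},\ \frac{M_0}{\sqrt{8192\lambda}}\Big\}\ge\frac{\sM}{2^{11}\sqrt\lambda}.
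\]
This proves the bound. \qed

\section*{Appendix H}
\textbf{Proof of Corollary~\ref{cor:cycle}.} Here $\tau=1$, and we may assume that $n$ is large. On the cycle,
\[
K^q_{ii}=\frac1n\sum_{-n/2<k\le n/2}\frac q{q+4\sin^2(\pi k/n)}.
\]
Using $4\sin^2(\pi k/n)\ge16k^2/n^2$ and comparing with an integral gives $K^q_{ii}\le1/n+\sqrt q$. For $q\le1$, the terms with $|k|\le n\sqrt q/(2\pi)$ give $K^q_{ii}=\Omega(\sqrt q)$. Taking $q=1/n$ shows that $\omega_i$ is of order $n^{-1/4}$. By the single-user step in Appendix E, $\sP(r)<\infty$ requires $r_i\ge\min\{1,\omega_i/\sqrt2\}$. Theorem~\ref{thm:lowall} therefore rules out caps of order below $n^{-1/4}$.

\emph{The price.} Let all caps equal $r\in[n^{-1/4},1)$. We show that
\[
r^{-3}/36\le\sP(r)\le r^{-3}.
\]
For the upper bound, let $p^i$ be uniform on an arc of $w=\lceil r^2n\rceil$ users starting at $i$. Then $\bias_i(p^i)\le S\sqrt{w-1}\le r$. Moreover $p^i$ is an $r$-probe for the budgets $b_j=1/(r^3n)\le r$.

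For the lower bound, take any feasible point and let $w=\lceil8r^2n\rceil\le9r^2n$. The signal $f_j=(1-\mathrm{dist}(i,j)/w)_+$ has energy at most $2/w$. Hence $1-\langle p^i,f\rangle\le r\sqrt{2n/w}\le\frac12$. Since $p^i_j\le rb_j$, the budgets at distance less than $w$ from $i$ sum to at least $1/(2r)$. Summing over $i$ gives $2w\sum_jb_j\ge n/(2r)$, as required.

\emph{The unconstrained term.} Let $M\ge2n^{2/3}$. If $\eps_k\le M/n$, the condition in \eqref{eq:M} is trivial. Otherwise $q=S^2/(\eps_kM)\le M^{-2}$, so $K^q_{ij}\le1/n+1/M\le\eps_k^2$ and $U_k(M)$ is empty. Hence $\sM\le4n^{2/3}$.

Conversely, let $w=\lceil n^{2/3}\rceil$ and place $\lfloor n/(3w)\rfloor$ trapezoids with disjoint supports on the cycle. Each rises linearly from $0$ to $1$ over $w$ edges, stays at $1$ for $w$ edges, and falls over $w$ edges. Their total energy is at most $n^{-1/3}$. Lemma~\ref{lem:bumps} with $\gamma=1/(2\sqrt{3w})$ shows that every policy has worst-case network regret $\Omega(Nn^{2/3})$.

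Combining these estimates with Theorems~\ref{thm:probe} and~\ref{thm:lowall} proves the corollary. \qed

\end{document}
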